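# A Second-Order Convex Gaussian Min-Max Theorem for Repeated Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Convex Gaussian Min-Max Theorem (CGMT) and its extensions to repeated features identify the leading order of a random optimal value. We identify its fluctuations. Consider a convex-concave problem of dimension $N$, over bounded sets, in which a Gaussian matrix is repeated a fixed number of times. Assume that its fixed-point equations have a nondegenerate solution whose Gram matrices $P,Q$ are stably unique. We prove that the optimal value is asymptotically Gaussian. Its mean agrees with that of an alternative problem up to $o(N^{-1/2})$, and its variance is smaller by $(\mathrm{Tr}[PQ]+o(1))/N$. The objective need not be smooth, separable or strongly convex. As an application, we obtain explicit central limit theorems for the training error of regression with vector-valued labels.

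## 1 INTRODUCTION

Fix $K\in\mathbb N$. Let $G\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1/N)$ entries, where $N=n+m$. For compact convex sets $\mathcal X\subset\mathbb R^{n\times K}$, $\mathcal Y\subset\mathbb R^{m\times K}$ and a convex-concave function $\psi$, define the *primary* value

$$\Phi=\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\ \mathrm{Tr}[Y^TGX]+\psi(X,Y).\tag{1}$$

On bounded sets, $\Phi$ fluctuates by $O(N^{-1/2})$. Bosch and Panahi (2025) proposed that an alternative problem without $G$ describes even these fluctuations. They asserted that the two values have the same mean, and the same variance once a Gaussian term is added to the primary. Ghane, Malik and Hassibi (2027) showed that the equality of means is false. They proved that the means agree up to $o(1)$ for a modified alternative, which is too coarse to see the fluctuations.

We prove that a comparison does hold at the scale $N^{-1/2}$. Our contributions are the following.

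1. Under a nondegeneracy and uniqueness condition on the alternative problem alone (Definition 1), we determine the mean of $\Phi$ up to $o(N^{-1/2})$, its asymptotic variance and its limit law (Theorem 1). To our knowledge, this is new in such generality even for $K=1$.
2. For separable problems we give a checkable form of the condition and an explicit variance (Corollary 2). We verify every hypothesis for least absolute deviation regression with $K$ outputs, which is neither smooth nor strongly convex.

### 1.1 Relevance to Machine Learning

The training error of a linear model with $K$ outputs, convex losses $\ell_i$ and convex regularizers $r_j$ is

$$\min_{\Theta\in\mathbb R^{n\times K}}\ \frac1N\sum_{i\le m}\ell_i\big((G\Theta)_i\big)+\frac1N\sum_{j\le n}r_j(\Theta_j).\tag{2}$$

#### 1.1.1 Application of CGMT

Writing each loss through its convex conjugate and putting $X=\Theta/\sqrt N$ turns (2) into (1). The CGMT then expresses the limit of (2) through two expected Moreau envelopes.

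#### 1.1.2 Limitation of CGMT

An error bar on a learning curve, or a test based on the training error, requires the law of (2) around its limit. The classical CGMT compares tails only up to a factor of two, so it gives neither the variance nor the centering at this scale. A small ridge penalty does not remove the difficulty. It must be $o(N^{-1/2})$ to leave the value undisturbed, whereas strong convexity forces the solution to concentrate only if it is much larger than $N^{-1/2}$.

## 2 RELATED WORKS

The CGMT (Thrampoulidis et al., 2015, 2018) builds on the inequality of Gordon (1985). For $K>1$, first-order asymptotics have been obtained by message passing (Loureiro et al., 2021) and by the Kac–Rice formula (Asgari et al., 2025). The closest general result is that of Ghane et al. (2027). It needs no nondegeneracy, and it gives no rate for the means. Bosch (2026a) treats strongly convex-concave problems by interpolating to Gaussian fields with frozen parameters and a quadratic reaction term. Our alternative has this frozen form. Bosch (2026b) proves an asymptotic matrix Gordon inequality. We use none of these results in the proofs.

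Gaussian fluctuations are known for conic intrinsic volumes, and hence for phase transitions governed by the kinematic formula (Goldstein et al., 2017). Chen et al. (2017) derive a central limit theorem for spin glasses from overlaps between correlated copies, using Stein's method as in Chatterjee (2009). Our last step follows their route. Our main difficulty is the centering.

We borrow three other ideas. The limit operator in Appendix B.1 is a version of the one in tensor programs (Yang and Littwin, 2023). Letting parameters adapt along an interpolation follows Barbier and Macris (2019). The iterations in Lemmas 1 and 3 are modeled on Bolthausen (2014).

## 3 MAIN RESULTS

### 3.1 Notation

We write $\langle A,B\rangle=\mathrm{Tr}[A^TB]$, $|A|$ for the Frobenius norm, $\|A\|=(\mathbb E|A|^2)^{1/2}$, and $Z=(X,Y)$. We consider a sequence of problems with $N\to\infty$, where $\mathcal X,\mathcal Y$ lie in centered Frobenius balls of a fixed radius $R$.

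*Convex-concave* means bounded and Borel, convex and lower semicontinuous in $X$, and concave and upper semicontinuous in $Y$. The bound may depend on $N$. A *ridge* $\lambda$ is the term $\frac\lambda2(|X|^2-|Y|^2)$.

### 3.2 Second-Order Extension of the CGMT

Let $P,Q,\alpha,\beta$ be positive definite $K\times K$ matrices. Let $F\in\mathbb R^{m\times K}$ and $H\in\mathbb R^{n\times K}$ be independent, with i.i.d. rows of laws $\mathcal N(0,P/N)$ and $\mathcal N(0,Q/N)$. The *alternative* value is

$$\phi=\min_{X\in\mathcal X}\max_{Y\in\mathcal Y}\ \langle Y,F\rangle+\langle X,H\rangle+\tfrac12\langle\alpha,X^TX-P\rangle-\tfrac12\langle\beta,Y^TY-Q\rangle+\psi(X,Y).\tag{3}$$

Denote its unique saddle point by $Z_*=Z_*(F,H)$, and put $V=\mathbb E\phi$. The fixed-point equations are

$$\mathbb EX_*^TX_*=P,\quad \mathbb EY_*^TY_*=Q,\quad \mathbb EF^TY_*=P\alpha,\quad \mathbb EH^TX_*=-Q\beta.\tag{4}$$

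To express uniqueness, let $F',H'$ be the fields belonging to positive semidefinite matrices $P',Q'$, and set

$$a(P',Q')=\min_{\mathbb EX^TX\preceq P'}\ \max_{\mathbb EY^TY\preceq Q'}\mathbb E\big[\langle Y,F'\rangle+\langle X,H'\rangle+\psi(X,Y)\big].$$

Here $X\in\mathcal X$ and $Y\in\mathcal Y$ are functions of $(F',H')$. We only consider $P',Q'$ of trace at most $R^2$ for which the constraints can be met.

**Definition 1 (Regular sequence).** A sequence of problems is *regular* if there are $P,Q,\alpha,\beta$, possibly depending on $N$, with eigenvalues in a fixed compact subset of $(0,\infty)$, such that:

- **(R1)** The equations (4) hold up to $O(N^{-1/2})$.
- **(R2)** For every $\delta>0$ there is $\eta>0$ such that, for large $N$,
$$\inf_{|P'-P|\ge\delta}\ \sup_{Q'}a(P',Q')\ge V+\eta,\qquad \sup_{|Q'-Q|\ge\delta}\ \inf_{P'}a(P',Q')\le V-\eta.$$

Condition (R2) is a form of the usual assumption that the scalarized problem has a unique saddle point. It requires no rate of growth.

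**Theorem 1 (Second-order CGMT).** *For every regular sequence,*

$$\mathbb E\Phi=\mathbb E\phi+o(N^{-1/2}),\qquad N\,\mathrm{Var}\,\Phi=N\,\mathrm{Var}\,\phi-\mathrm{Tr}[PQ]+o(1).\tag{5}$$

*With $\sigma_N^2=(N\,\mathrm{Var}\,\phi-\mathrm{Tr}[PQ])_+$, the Wasserstein-2 distance between the law of $\sqrt N(\Phi-V)$ and $\mathcal N(0,\sigma_N^2)$ tends to zero. For an independent standard Gaussian $\gamma$,*

$$\sup_s\Big|\Pr\big(\Phi+\gamma\sqrt{\mathrm{Tr}[PQ]/N}\le s\big)-\Pr(\phi\le s)\Big|\to0.\tag{6}$$

**Remark 1.** After rescaling, $\mathrm{Tr}[PQ]/N$ is the variance of the additional Gaussian term of Bosch and Panahi (2025). Their variance correction is therefore the right one for the alternative (3).

**Remark 2.** Some hypothesis is necessary. For $K=1$, $\mathcal X=[0,1]e_1$, $\mathcal Y=\{e_1\}$ and $\psi=0$, the variable $\sqrt N\Phi$ has the law of $\min(0,\gamma)$ in every dimension.

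#### 3.2.1 Proof Sketch

We let both players choose random variables, and interpolate between $G$ and a linear operator on $L^2$ for which the value is $V+o(N^{-1/2})$. The path preserves convexity. Its derivative is essentially a covariance between the Gram matrices of the solution and its *responses*, which are partial traces of its Jacobian.

The critical region is $1-t\asymp N^{-1/2}$. There, Stein's identity expresses each response as a ratio of two statistics that are *linear* in the solution, with coefficients taken from a correlated copy of the problem. Linear perturbations of either sign preserve convexity, so first-order information already controls these statistics. The responses therefore concentrate, which gives the mean. Overlaps with the same correlated copies give the variance and the limit law. The full proof is in Appendix B.

## 4 SPECIAL CASES

**Corollary 1 (Gaussian matrix sums).** *Let $\psi_0$ be continuous and convex-concave on a product of compact convex sets. The value of*
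$$\min_x\max_y\ x^T\Big(\sum_{k\le K}A_k^TG^TB_k\Big)y+\psi_0(x,y)$$
*is of the form (1), with $X=[A_1x,\dots,A_Kx]$, $Y=[B_1y,\dots,B_Ky]$ and $\psi(X,Y)=\min_{x\mapsto X}\max_{y\mapsto Y}\psi_0(x,y)$. Theorem 1 applies whenever the resulting sets are uniformly bounded and the sequence is regular.*

Next we take separable objectives,

$$\psi(X,Y)=\frac1N\sum_{j\le n}r_j(\sqrt NX_j)-\frac1N\sum_{i\le m}c_i(\sqrt NY_i).$$

The $r_j$ and $c_i$ are independent copies of random convex functions $r,c$ of a row vector. Each is continuous on its closed convex domain, and all are independent of $G$. The sets $\mathcal X,\mathcal Y$ are the corresponding domains intersected with the balls of radius $R$. Assume $n/N=\nu+o(N^{-1/2})$ with $0<\nu<1$, and put $\bar\nu=1-\nu$.

For independent rows $f\sim\mathcal N(0,P)$ and $h\sim\mathcal N(0,Q)$, define

$$M_r=\min_x\big[r(x)+\langle h,x\rangle+\tfrac12x\alpha x^T\big],\qquad M_c=\max_y\big[\langle f,y\rangle-c(y)-\tfrac12y\beta y^T\big],$$

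with optimizers $x_*,y_*$. The equations (4) become

$$P=\nu\mathbb Ex_*^Tx_*,\quad Q=\bar\nu\mathbb Ey_*^Ty_*,\quad P\alpha=\bar\nu\mathbb Ef^Ty_*,\quad Q\beta=-\nu\mathbb Eh^Tx_*.\tag{7}$$

Call a solution *rigid* if each of the following statements forces the $K\times K$ matrix $L$ to equal $I$.

- **(S1)** For some $\beta'\succeq0$, almost surely $-h-x_*\alpha\in\partial r(x_*L)$ and $fL-y_*\beta'\in\partial c(y_*)$.
- **(S2)** For some $\alpha'\succeq0$, almost surely $f-y_*\beta\in\partial c(y_*L)$ and $-hL-x_*\alpha'\in\partial r(x_*)$.

**Corollary 2 (Separable form).** *Suppose that (7) has a rigid, positive definite solution with $\mathrm{Tr}P,\mathrm{Tr}Q<R^2$. Suppose also that $x_*,y_*$ have finite fourth moments and $M_r,M_c$ have finite second moments. Put $V_\infty=\nu\mathbb EM_r+\bar\nu\mathbb EM_c-\frac12\langle\alpha,P\rangle+\frac12\langle\beta,Q\rangle$. Then*

$$\sqrt N(\Phi-V_\infty)\Rightarrow\mathcal N\big(0,\ \nu\,\mathrm{Var}M_r+\bar\nu\,\mathrm{Var}M_c-\mathrm{Tr}[PQ]\big).\tag{8}$$

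Both corollaries are proved in Appendix C.

## 5 APPLICATIONS

### 5.1 Regularized Regression with Vector Valued Labels

For the square loss with noise $w$, we have $c(y)=\langle w,y\rangle+|y|^2/2$. The function $r$ is the regularizer shifted by a row of the signal.

If $\mathbb Ew^Tw\succ0$, every positive definite solution of (7) is rigid. In (S2), strict convexity of $c$ gives $y_*L=y_*$. In (S1), we have $y_*=(f-w)(I+\beta)^{-1}$, so
$$fL-w=(f-w)(I+\beta)^{-1}(I+\beta').$$
Independence of $f$ and $w$ then forces $L=I$.

Thus (8) holds for the LASSO, the group LASSO and any other row-separable regularizer allowed in Section 4, provided that (7) has a positive definite solution with the stated trace and moment bounds.

### 5.2 Least Absolute Deviation Regression

Let the labels be $b_i=(G\Theta_0)_i+w_i$, with arbitrary $\Theta_0$ and independent $w_i\sim\mathcal N(0,I_K)$. Let
$$\mathcal E=\min_\Theta\frac1m\sum_i|(G\Theta)_i-b_i|.$$
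Assume $n/m=\varkappa+o(m^{-1/2})$ with $0<\varkappa<1$. For $g\sim\mathcal N(0,I_K)$, define $v,e,s$ by

$$\mathbb E\big[|g|\min(|g|,v)\big]=K\varkappa,\qquad Ke=\mathbb E\min(|g|,v)^2,\qquad s^2=\frac{\varkappa}{\varkappa-e}.$$

Let $h_v(z)=z^2/(2v)$ for $z\le v$, and $h_v(z)=z-v/2$ otherwise. Then, with no further assumption,

$$\sqrt m\,\big(\mathcal E-s\,\mathbb E(|g|-v)_+\big)\Rightarrow\mathcal N\Big(0,\ s^2\Big[\mathrm{Var}\,h_v(|g|)-\frac{Ke^2}{2\varkappa v^2}\Big]\Big).\tag{9}$$

The verification is in Appendix D.

## 6 CONCLUSION

For regular convex-concave problems with a fixed number of repetitions, the alternative problem determines the asymptotic law of the optimal value, up to one explicit variance correction. Our argument gives no rate of convergence. Growing $K$, degenerate saddle points and fluctuations of the test error are not covered.

## A Standard Lemmas and Theorems

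We use Sion's minimax theorem, Gaussian concentration and the Gaussian Poincaré inequality. We also use the following facts, in which $\gamma,\gamma'$ are independent standard Gaussian vectors.

**(A1)** For a Lipschitz vector field $w$, the variable $\langle w(\gamma),\gamma\rangle-\mathrm{div}\,w(\gamma)$ has mean zero and second moment at most $\mathbb E|w|^2+\mathbb E|\nabla w|^2$ (Bellec and Zhang, 2021).

**(A2)** For Lipschitz functions $u,v$,
$$\mathrm{Cov}(u(\gamma),v(\gamma))=\int_0^1\mathbb E\big\langle\nabla u(\gamma),\nabla v(\rho\gamma+\sqrt{1-\rho^2}\gamma')\big\rangle d\rho.$$

**(A3)** Let $\mathcal D$ be the open unit ball of a complex Banach space, and let $\rho<1$. A holomorphic map $\mathcal D\to\rho\overline{\mathcal D}$ is a strict contraction in the Carathéodory–Reiffen metric, with a constant depending only on $\rho$ (Earle and Hamilton, 1970). On $\rho\overline{\mathcal D}$ this metric is equivalent to the norm, with constants depending only on $\rho$.

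## B Proof of Theorem 1

Constants $c,C>0$ do not depend on $N$ or $t$. The two players have symmetric roles, and we often give an argument for only one of them.

### B.1 Problem Setup

Work on a separable probability space carrying $G$ and independent vectors $f_k\sim\mathcal N(0,I_m/N)$, $h_k\sim\mathcal N(0,I_n/N)$ for $k\ge1$. It may carry further independent variables. Choose orthonormal bases $(e_k)$ of $L^2(\mathbb R^n)$ and $(e_k')$ of $L^2(\mathbb R^m)$, and define

$$\mathsf Fx=\sum_k\mathbb E\langle x,e_k\rangle f_k,\qquad \mathsf Hy=\sum_k\mathbb E\langle y,e_k'\rangle h_k,\qquad \mathsf L=\mathsf F+\mathsf H^*.$$

These bounded operators act on matrices column by column. For any random $X,Y$, the matrices $G,\mathsf FX,\mathsf HY$ are independent. The rows of the last two are i.i.d. Gaussian with covariances $\mathbb EX^TX/N$ and $\mathbb EY^TY/N$.

With $\varepsilon=1-t$, put

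$$\mathsf G_t=\sqrt t\,G+\sqrt\varepsilon\,\mathsf L,\qquad \mathcal L_t(X,Y)=\mathbb E\big[\langle Y,\mathsf G_tX\rangle+\psi(X,Y)\big].$$

The players range over random elements of $\mathcal X$ and $\mathcal Y$. These strategy sets are convex and weakly compact in $L^2$, so a saddle point exists. Call its value $\mathcal V(t)$. Pointwise optimization gives $\mathcal V(1)=\mathbb E\Phi$.

A pair $Z$ is an *$\eta$-saddle* if $\sup\mathcal L_t(X,\cdot)-\inf\mathcal L_t(\cdot,Y)\le\eta$.

### B.2 The t-derivative

This subsection does not use regularity, and it allows any $n,m\le2N$.

Add to $\psi$ a ridge $\mu\in(0,1]$ and a term $\iota(\langle Y,\xi\rangle+\langle X,\zeta\rangle)$. Here $\xi,\zeta$ are independent standard Gaussian matrices and $0<\iota\le N^{-2}$. Every value changes by $O(\mu+N^{-1})$.

For deterministic $\alpha_t,\beta_t\succeq0$, consider the pointwise objective

$$\sqrt t\langle Y,GX\rangle+\langle Y,u\rangle+\langle X,v\rangle+\tfrac12\langle\mu I+\varepsilon\alpha_t,X^TX\rangle-\tfrac12\langle\mu I+\varepsilon\beta_t,Y^TY\rangle+\psi.\tag{10}$$

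Let $\mu_t$ be the least eigenvalue of its two quadratic coefficients. Adding the optimality conditions for two choices of $(u,v)$ gives

$$\langle\Delta Y,\Delta u\rangle-\langle\Delta X,\Delta v\rangle\ge\mu|\Delta Z|^2+\varepsilon\langle\alpha_t,\Delta X^T\Delta X\rangle+\varepsilon\langle\beta_t,\Delta Y^T\Delta Y\rangle.\tag{11}$$

The saddle point is therefore $1/\mu_t$-Lipschitz in $(u,v)$. Its Jacobian $J$ exists almost everywhere, and is symmetric because it is the Hessian of the value. Define the responses

$$(\chi_y)_{kl}=\frac1N\sum_i\frac{\partial Y_{ik}}{\partial u_{il}},\qquad(\chi_x)_{kl}=-\frac1N\sum_j\frac{\partial X_{jk}}{\partial v_{jl}}.$$

By (11),

$$0\preceq\chi_x,\chi_y\preceq\frac2\mu I,\qquad\|J\|_{\rm op}\le\frac1{\mu_t},\qquad \mu|J|^2\le N\,\mathrm{Tr}(\chi_x+\chi_y).\tag{12}$$

Changing $G$ by $\Delta$ has the same effect as changing $(u,v)$ by $\sqrt t(\Delta X,\Delta^TY)$, where $(X,Y)$ is the new saddle point. Hence $Z$ is $C/\mu_t$-Lipschitz in $G$, and wherever $J$ exists,

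$$\partial_{G_{ij}}Z=\sqrt t\sum_l\big(X_{jl}\partial_{u_{il}}+Y_{il}\partial_{v_{jl}}\big)Z.\tag{13}$$

**Lemma 1.** *The unique saddle point of the regularized $L^2$ problem solves (10) pointwise, with*
$$u=\sqrt\varepsilon\,\mathsf FX+\iota\xi,\quad v=\sqrt\varepsilon\,\mathsf HY+\iota\zeta,\quad\alpha_t=\mathbb E\chi_y,\quad\beta_t=\mathbb E\chi_x.$$
*Moreover, $\mathsf F^*Y=\sqrt\varepsilon X\alpha_t$ and $\mathsf H^*X=-\sqrt\varepsilon Y\beta_t$.*

*Proof.* First replace $\mathsf FX,\mathsf HY$ by independent fields with row covariances $P_t/N,Q_t/N$. Consider the map
$$(P_t,Q_t,\alpha_t,\beta_t)\mapsto(\mathbb EX^TX,\mathbb EY^TY,\mathbb E\chi_y,\mathbb E\chi_x).$$
It preserves a compact convex set by (12). It is continuous, since integration by parts in $\xi,\zeta$ removes the derivatives. Fix a Brouwer fixed point.

Start from any $Z_0$ with second moments $P_t,Q_t$. Let $Z_{j+1}$ solve (10) with the fields $\mathsf FX_j,\mathsf HY_j$. All iterates have the same second moments, and integration by parts gives
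$$\mathsf F^*Y_{j+1}=\sqrt\varepsilon X_j\alpha_t,\qquad\mathsf H^*X_{j+1}=-\sqrt\varepsilon Y_j\beta_t.$$

Put $q(Z)=\varepsilon\mathbb E[\langle\alpha_t,X^TX\rangle+\langle\beta_t,Y^TY\rangle]$. Taking expectations in (11) yields
$$q(Z_{j+1}-Z_j)+\mu\|Z_{j+1}-Z_j\|^2\le q(Z_j-Z_{j-1}).$$
The iterates therefore converge geometrically. At the limit, the optimality conditions of (10) are those of the $L^2$ problem. ∎

In particular, $Z$ is a $C/(\sqrt N\mu_t)$-Lipschitz function of finitely many standard Gaussians. Letting $\iota\to0$ along a subsequence shows that the representation (10) also holds for $\iota=0$, with some $\alpha_t,\beta_t\succeq0$.

The saddle point is continuous in $t$ by strong convexity, so the envelope theorem gives
$$\mathcal V'(t)=\frac{\mathbb E\langle Y,GX\rangle}{2\sqrt t}-\frac{\mathbb E\langle Y,\mathsf LX\rangle}{2\sqrt\varepsilon}.$$
Integrate the first term by parts using (13), and apply Lemma 1 to the second. We obtain

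$$\mathcal V'(t)=\tfrac12\mathbb E\langle\chi_y,X^TX-P_t\rangle-\tfrac12\mathbb E\langle\chi_x,Y^TY-Q_t\rangle+O\Big(\frac1{N\mu_t}\Big).\tag{14}$$

The remainder consists of $O(K^2)$ terms. Each is $1/N$ times a block of $J$ evaluated on a column of $X$ and a column of $Y$.

By the Poincaré inequality,

$$\|X^TX-P_t\|+\|Y^TY-Q_t\|\le C\min\big(1,1/(\sqrt N\mu_t)\big).\tag{15}$$

**Lemma 2.** *For every convex-concave $\psi$, without regularization, $\sup_t|\mathcal V(t)-\mathcal V(0)|\le C(K,R)N^{-1/6}$.*

*Proof.* By (12), (14) and (15), the total error is at most $C(\mu+N^{-1/2}\mu^{-2})$. Take $\mu=N^{-1/6}$. ∎

### B.3 The Endpoint t = 0

From now on the sequence is regular. We write $\approx$ for equality up to $o(1)$ in $L^2$.

**Lemma 3.** *For the unregularized problem, $\mathcal V(0)=V+o(N^{-1/2})$. There is a pair $\tilde Z$ with second moments exactly $P,Q$ such that every sequence of $o(1)$-saddles of $\mathcal L_0$ satisfies*
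$$Z\approx\tilde Z\approx Z_*(\mathsf F\tilde X,\mathsf H\tilde Y).$$

*Proof.* **Step 1: an approximate saddle.** Let $\hat P,\hat Q$ be the second moments of $Z_*$. Put $\hat\alpha=P^{-1}\mathbb EF^TY_*$ and $\hat\beta=-Q^{-1}\mathbb EH^TX_*$, which are the symmetric mean responses of (3). Let $M=\hat P^{-1/2}P^{1/2}$ and $M'=\hat Q^{-1/2}Q^{1/2}$. By (R1), both are $I+O(N^{-1/2})$.

Starting from a pair with second moments $\hat P,\hat Q$, iterate
$$Z_{j+1}=Z_*(\mathsf FX_jM,\mathsf HY_jM').$$
Then $\mathsf F^*Y_{j+1}=X_jM\hat\alpha$ and $\mathsf H^*X_{j+1}=-Y_jM'\hat\beta$.

Optimality in (3) gives, for all $Y$,
$$\psi(X_*,Y)+\langle Y,F\rangle\le\psi(Z_*)+\langle Y_*,F\rangle+\langle Y-Y_*,Y_*\beta\rangle.$$
Let $\bar Z$ be the average of $Z_1,\dots,Z_N$. Average this inequality over the iterates and use convexity. Shifting the index costs $O(1/N)$, so

$$\mathcal L_0(\bar X,Y)\le\mathbb E\psi(Z_*)+\langle P,\hat\alpha\rangle-\langle\hat Q,\beta\rangle+\mathbb E\big\langle Y,\mathsf F\bar X(I-M)+\bar Y(\beta-M'\hat\beta)\big\rangle+O(1/N).\tag{16}$$

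On the other hand,

$$V=\mathbb E\psi(Z_*)+\langle P,\hat\alpha\rangle-\langle Q,\hat\beta\rangle+\tfrac12\langle\alpha,\hat P-P\rangle-\tfrac12\langle\beta,\hat Q-Q\rangle.\tag{17}$$

Thus $\sup\mathcal L_0(\bar X,\cdot)\le V+O(N^{-1/2})$. With the symmetric bound, $\bar Z$ is an $o(1)$-saddle and $\mathcal V(0)=V+o(1)$.

**Step 2: a comparison inequality.** For any $X$, with $P'=\mathbb EX^TX$, and any admissible $Q'$, we claim that

$$\sup\mathcal L_0(X,\cdot)\ge a(P',Q').\tag{18}$$

Let $y(F',H')$ be an optimal strategy of the maximizer in $a(P',Q')$, with second moment $Q''\preceq Q'$. Starting from any $Y^{(0)}$ with that second moment, set
$$Y^{(j+1)}=y\big(\mathsf FX,\mathsf H(Y^{(j)}+W_j)\big).$$
Here $W_j$ has second moment $Q'-Q''$, and its columns are orthogonal in $L^2$ to those of $Y^{(j)}$ and $\mathsf H^*X$. The fields then have the required law.

Conditioning $X$ on the fields and using Jensen's inequality gives
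$$\mathbb E\big[\psi(X,Y^{(j+1)})+\langle Y^{(j+1)},\mathsf FX\rangle+\langle X,\mathsf HY^{(j)}\rangle\big]\ge a(P',Q').$$
Average over $j$, use concavity, and let the number of terms grow. This proves (18).

**Step 3: stability.** By (18) and (R2), any sequence of $o(1)$-saddles has second moments $P+o(1)$ and $Q+o(1)$. Midpoints of $o(1)$-saddles are $o(1)$-saddles. The parallelogram identity therefore gives $Z\approx\bar Z$.

The iterates have asymptotically the same norm as their average, so $N^{-1}\sum_j\|Z_j-\bar Z\|^2\to0$. Choose $j$ with $Z_j\approx Z_{j+1}\approx\bar Z$, and put $\tilde Z=(X_jM,Y_jM')$.

**Step 4: the value.** In (16), take $Y$ from an exact saddle point. Then $Y\approx\bar Y$ and $\mathsf F^*Y\approx\bar X\alpha$. Expanding $M^T\hat PM=P$ and $M'^T\hat QM'=Q$, the last expectation in (16) equals
$$\tfrac12\langle\alpha,\hat P-P\rangle+\langle Q,\beta-\hat\beta\rangle+\tfrac12\langle\beta,\hat Q-Q\rangle+o(N^{-1/2}).$$
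By (17), $\mathcal V(0)\le V+o(N^{-1/2})$. The reverse inequality is symmetric. ∎

### B.4 Two Correlated Problems

Build $\mathsf L'$ and $\mathsf G'_t$ from independent copies $G',f_k',h_k'$, using the same bases. Put
$$\bar\rho=\sqrt{1-\rho^2},\qquad\mathsf G_t^\rho=\rho\mathsf G_t+\bar\rho\mathsf G'_t.$$
This is again an operator of the form in B.1. So is the block operator $[\mathsf G_t,\mathsf G'_t]$, with $2n$ in place of $n$.

For pairs $Z,Z^0$, define

$$S_t(Z,Z^0)=\big(X^TX^0,\ Y^TY^0,\ Y^T\mathsf G_t'X^0,\ X^T\mathsf G_t'^*Y^0\big).$$

**Lemma 4.** *There are bounded deterministic matrices $C_x(\rho),C_y(\rho)$, depending on $N$ and equal to $P,Q$ at $\rho=1$, with the following properties.*

*(a) Fix $\rho$. If $Z^0$ and $Z$ are $o(1)$-saddles for $\mathsf G_0$ and $\mathsf G_0^\rho$, then $\mathbb ES_0(Z,Z^0)=s(\rho)+o(1)$, where*
$$s(\rho)=(C_x,\ C_y,\ \bar\rho\alpha C_x,\ -\bar\rho\beta C_y).$$

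*(b) $\lim_{\rho\uparrow1}\limsup_N(|C_x-P|+|C_y-Q|)=0$.*

*(c) $\int_0^1\langle C_x,C_y\rangle d\rho=N\,\mathrm{Var}\,\phi-\mathrm{Tr}[PQ]+o(1)$.*

*Proof.* Let $(F^\circ,H^\circ)$ be a jointly Gaussian copy of $(F,H)$. Corresponding rows of $F,F^\circ$ have cross-covariance $z_1/N$, and those of $H,H^\circ$ have cross-covariance $z_2/N$. Define
$$T(z)=(\mathbb EX_*^TX_*^\circ,\ \mathbb EY_*^TY_*^\circ),\qquad k(z)=N\,\mathrm{Cov}(\phi,\phi^\circ).$$
Gaussian differentiation gives $\nabla k=(T_2,T_1)$. So $k$ is uniformly Lipschitz, with $k(0)=0$ and $k(P,Q)=N\,\mathrm{Var}\,\phi$.

Let $\mathcal D$ consist of the complex pairs for which $P^{-1/2}z_1P^{-1/2}$ and $Q^{-1/2}z_2Q^{-1/2}$ have operator norm below one. On each Hermite chaos, the correlation acts by a tensor power of the direct sum of these contractions. Hence $T$ extends holomorphically to $\mathcal D$. By Cauchy–Schwarz and (R1), its values lie in $\rho_N^{-1}\overline{\mathcal D}$ for some $\rho_N\le1$ tending to one.

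For $\rho<\rho_N$, (A3) gives a unique solution of $z=\rho T(z)$. It is real, and it is analytic in $\rho$ as a locally uniform limit of holomorphic iterates. Put $(C_x,C_y)=T(z(\rho))$. For $\rho\ge\rho_N$, put $(C_x,C_y)=(P,Q)$.

(a) The case $\rho=1$ follows from Lemma 3, so let $\rho<1$. Apply Lemma 3 to both problems. Their fields have cross-covariance parameter
$$z=\rho\,\mathbb E(\tilde X^T\tilde X^0,\tilde Y^T\tilde Y^0)\in\rho\overline{\mathcal D},$$
and $z=\rho T(z)+o(1)$. By (A3), $z=z(\rho)+o(1)$, which gives the first two components. Integration by parts gives $\mathsf F'^*Y\approx\bar\rho X\alpha$ and $\mathsf H'^*X^0\approx0$. This gives the third component, and the fourth is symmetric.

(b) The pair $Z^0$ is a $(C\bar\rho+o(1))$-saddle for $\mathsf G_0^\rho$. Apply Lemma 3 and (a).

(c) Since $z(\rho)=\rho(C_x,C_y)$ and $\nabla k(z(\rho))=(C_y,C_x)$,
$$\frac d{d\rho}\Big[k(z(\rho))-\rho\langle C_x,C_y\rangle\Big]=\langle C_x,C_y\rangle.$$
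Integrate up to $\rho_0<1$. Let $N\to\infty$ and then $\rho_0\uparrow1$, using (b). ∎

### B.5 Linear Statistics Along the Path

Let $Z^0_t$ be the saddle point for $\mathsf G_t$ with a fixed ridge $\lambda$ and $\iota=0$. By B.2, it is independent of the primed variables and is $C/(\lambda\sqrt N)$-Lipschitz in standard Gaussians.

**Lemma 5.** *Fix $\rho\in[0,1]$ and $\delta>0$. For all sufficiently small $\lambda,\eta>0$, the following hold for large $N$.*

*(a) For every $t$, each $\eta\delta$-saddle $Z$ for $\mathsf G_t^\rho$ satisfies $|\mathbb ES_t(Z,Z_t^0)-s(\rho)|\le C\delta$.*

*(b) Outside an event of exponentially small probability, every pointwise $\eta\delta$-saddle of (1) with matrix $G^\rho=\rho G+\bar\rho G'$ satisfies $|S_1(Z,Z_1^0)-s(\rho)|\le C\delta$.*

*Here $C$ depends only on $K$.*

*Proof.* Let $S$ be one scalar entry of $S_t$, and let $s$ be the corresponding entry of $s(\rho)$. Let $\mathcal V^\pm(t)$ be the value for $\mathsf G_t^\rho$ after adding $\pm\eta S(Z,Z_t^0)$ to the objective. We show that

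$$|\mathcal V^\pm(t)-\mathcal V(t)\mp\eta s|\le\eta\delta.\tag{19}$$

At $t=0$, the difference $\mathcal V^\pm-\mathcal V$ lies between the values of $\pm\eta\mathbb ES$ at a perturbed and an unperturbed saddle point. Both are $O(\eta)$-saddles, and $Z_0^0$ is an $O(\lambda)$-saddle. Lemma 4(a) therefore gives (19) with $\delta/2$ in place of $\delta$.

For general $t$, introduce a second pair $Z^1$ and the joint objective

$$\mathcal L_t^{\lambda}(Z^1)+\kappa\big[\mathcal L_t^{\rho,\theta}(Z)\pm\eta\,\mathbb ES(Z,Z^1)\big].\tag{20}$$

The first term uses $\mathsf G_t$ and ridge $\lambda$. The second uses $\mathsf G_t^\rho$ and ridge $\theta$. If $\kappa\eta^2\le\lambda\theta$, then (20) is convex in $(X^1,X)$ and concave in $(Y^1,Y)$.

After injective linear changes of variables, its operator terms form one trace form in $[\mathsf G_t,\mathsf G_t']$ with at most $2K+1$ columns. By Lemma 2, its value is independent of $t$ up to a uniform $o(1)$.

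The first term of (20) is $\lambda$-strongly convex-concave, and the bracket is Lipschitz in $Z^1$. The value of (20) is therefore
$$\mathcal L_t^\lambda(Z_t^0)+\kappa\big[\mathcal V^\pm(t)+O(\theta)\big]+O(\kappa^2/\lambda).$$
Lemma 2 also applies to $\mathcal L_t^\lambda(Z_t^0)$. Letting $N\to\infty$, then $\kappa\to0$, then $\theta\to0$, we find $\sup_t|\mathcal V^\pm(t)-\mathcal V^\pm(0)|\to0$. This proves (19).

Suppose that $S$ is linear in $X$. An $\eta\delta$-saddle satisfies
$$\mathcal V^\pm\le\mathcal V+\eta\delta\pm\eta\mathbb ES.$$
By (19), $|\mathbb ES-s|\le2\delta$. Entries linear in $Y$ are symmetric, which proves (a).

At $t=1$, the values in (19) are expectations of pointwise values. These are Lipschitz in $(G,G')$ on the convex set $\{\|G'\|_{\rm op}\le3\}$, and so they concentrate exponentially. The same inequality, applied pointwise, proves (b). ∎

### B.6 Relating the Means

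Use the regularization of B.2 with $\mu=N^{-3/5}$, which costs $o(N^{-1/2})$. By Lemma 4(b), fix $\rho<1$ such that $C_x,C_y$ have bounded inverses. Realize the interpolation with the operator $\mathsf G_t^\rho$, and call its saddle point $Z$. It is an $O(\mu)$-saddle of the unregularized problem.

Fix a small $\delta$, and take $\lambda,\eta$ from Lemma 5. Below, $c$ and $C$ do not depend on $\delta$.

**Step 1: a crude bound.** By Lemma 5(a), $\mathbb EX^TX^0_t$ has a bounded inverse, so $P_t\succeq cI$. Lemma 1 gives $\varepsilon\,\mathrm{Tr}[\alpha_tP_t\alpha_t]\le R^2$. With the symmetric bound,

$$b_t:=\mathrm{Tr}(\alpha_t+\beta_t)\le C/\sqrt\varepsilon.\tag{21}$$

**Step 2: the response as a ratio.** Let $X^0$ be either $X^0_t$ or $X^0_1$. Put
$$U=Y^T\mathsf G_t'X^0,\qquad D=tX^TX^0+\varepsilon\,\mathbb EX^TX^0.$$
Since $\mathsf H'^*X^0=0$, the matrix $\mathsf G'_tX^0$ is linear in the primed standard Gaussians $\gamma'$.

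Condition on the other variables. Each entry of $U$ has the form $\langle w,\gamma'\rangle$, where $w$ is a linear image of $Y$ with $|w|\le C/\sqrt N$ and $|\nabla w|\le C|J|/N$. By (13), the matrix of divergences is $\bar\rho\chi_yD+O(1/(N\mu))$. Hence (A1) and (12) give

$$U=\bar\rho\chi_yD+E,\qquad\|E\|^2\le CN^{-2/5}(1+b_t).\tag{22}$$

The Poincaré inequality gives
$$\|U-\mathbb EU\|+\|D-\mathbb ED\|\le \frac C{\sqrt N}\Big(\frac1{\mu_t}+\frac1\lambda\Big).$$

Suppose that $b_t\le C_\delta$, that $\mathbb ED$ has a bounded inverse, and that $D$ has a bounded inverse outside an exponentially unlikely event. Solve (22) for $\chi_y$, and use (12) on the exceptional event. We get

$$\|\chi_y-\alpha_t\|\le\frac C{\sqrt N\mu_t}+C_\delta N^{-1/5}.\tag{23}$$

**Step 3: the range $\varepsilon\le\varepsilon_0$.** By (21), outside an exponentially unlikely event, the objective (10) differs uniformly from the primary objective by $O(\sqrt\varepsilon+\mu)$. For small $\varepsilon_0=\varepsilon_0(\delta)$, Lemma 5(b) therefore applies to $Z$. With $X^0=X_1^0$, it gives
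$$D=C_x+O(\delta),\qquad U=\bar\rho\alpha C_x+O(\delta).$$

By (22) and its counterpart for $\chi_x$,
$$\|\chi_y-\alpha\|+\|\chi_x-\beta\|\le C\delta+CN^{-1/5}\sqrt{1+b_t}.$$
This implies $b_t\le C$, so the right side is at most $C\delta$ for large $N$. In particular, $\mu_t\ge\mu+c\varepsilon$, and (23) holds.

Now (14) and (15) give
$$|\mathcal V'(t)|\le C\min\Big(\delta,\frac1{N\varepsilon^2}\Big)+\frac{C_\delta N^{-7/10}}{\mu+\varepsilon}.$$
The integral over this range is at most $C\sqrt{\delta/N}+o(N^{-1/2})$.

**Step 4: the range $\varepsilon\ge\varepsilon_0$.** Take $X^0=X_t^0$. Here $b_t\le C_\delta$ by (21). Lemma 5(a) and (22) show that $\mathbb E[\chi_yD]$ has a bounded inverse. For a unit vector $p$, Cauchy–Schwarz gives
$$c\le|p^T\mathbb E[\chi_yD]|\le C\sqrt{b_t\,p^T\alpha_tp}.$$

Thus $\mu_t\ge c_\delta>0$. Consequently $D$ concentrates exponentially around $\mathbb ED=C_x+O(\delta)$, and (23) holds. Therefore $|\mathcal V'(t)|\le C_\delta N^{-7/10}$.

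Integrate over both ranges, use Lemma 3, and let $\delta\to0$. We conclude that

$$\mathbb E\Phi=V+o(N^{-1/2}).\tag{24}$$

### B.7 Relating the Variances and the Laws

Fix $\tau>0$. Let $\hat\Phi$ and $\hat Z(G)$ be the value and saddle point of (1) with ridge $\hat\lambda=\tau/\sqrt N$.

Adding either or both halves of this ridge preserves regularity with the same parameters, because $Z_*$ moves by $O(N^{-1/2})$. Adding the $X$-half changes $V$ by $\hat\lambda\,\mathrm{Tr}P/2+O(1/N)$. Removing that half lowers $\hat\Phi$ by at least $\hat\lambda|\hat X|^2/2$. Applying (24) with and without it, and arguing symmetrically for $Y$, gives

$$\|\hat Z\|^2\le\mathrm{Tr}(P+Q)+o(1).\tag{25}$$

Let $Z^0=Z^0_1$. The optimality conditions give $\langle\hat\lambda\hat Z-\lambda Z^0,Z^0-\hat Z\rangle\ge0$, so $|Z^0|^2\le\langle Z^0,\hat Z\rangle+o(1)$. By (25) and Lemma 5 with $\rho=1$,
$$\|\hat Z-Z^0\|^2\le\|\hat Z\|^2-\mathbb E\langle\hat Z,Z^0\rangle+o(1)\le C\delta+o(1).$$

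Combine this with Lemma 5(b) for a fixed $\rho$, and let $\delta\to0$. In $L^1$,
$$\hat X(G^\rho)^T\hat X(G)=C_x(\rho)+o(1),\qquad\hat Y(G^\rho)^T\hat Y(G)=C_y(\rho)+o(1).$$

Put $W=\sqrt N(\hat\Phi-\mathbb E\hat\Phi)$. Since $\nabla_G\hat\Phi=\hat Y\hat X^T$, (A2) gives $\mathbb E[Wq(W)]=\mathbb E[q'(W)\Gamma]$ for smooth Lipschitz $q$, where
$$\Gamma=\int_0^1\big\langle\hat X(G^\rho)^T\hat X(G),\ \hat Y(G^\rho)^T\hat Y(G)\big\rangle d\rho.$$
Dominated convergence and Lemma 4(c) show that $\Gamma=N\,\mathrm{Var}\,\phi-\mathrm{Tr}[PQ]+o(1)$ in $L^1$.

The choice $q(w)=w$ identifies the variance of $W$. The choice $q(w)=e^{isw}$ shows that its characteristic function $\omega$ satisfies $\omega'(s)=-s\sigma_N^2\omega(s)+o(1)$, locally uniformly in $s$. Hence $W$ is asymptotically $\mathcal N(0,\sigma_N^2)$. The convergence holds in Wasserstein-2 distance, because $W$ is uniformly sub-Gaussian.

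Finally, $\sqrt N|\hat\Phi-\Phi|\le\tau R^2$. Letting $\tau\to0$ proves (5) and the Gaussian limit.

The same use of (A2) shows that $\phi$ is asymptotically Gaussian. Its kernel $\Gamma$ concentrates because $Z_*$ is $O(N^{-1/2})$-Lipschitz in standard Gaussians. Since $\mathrm{Tr}[PQ]$ is bounded below, (6) follows. ∎

## C Proof of Corollaries 1 and 2

### C.1 Proof of Corollary 1

Partial minimization over compact fibers preserves convexity and lower semicontinuity in $X$. The minimax theorem on the fibers gives the corresponding properties in $Y$. Thus $\psi$ is convex-concave.

Moving the inner minimization past the maximization over $Y$ shows that the new value is at most the original one. The symmetric argument for the max-min values gives the reverse inequality. ∎

### C.2 Proof of Corollary 2

Condition on the functions $r_j,c_i$. Without the balls, (3) separates over rows. Its solution is $O(N^{-1/2})$-Lipschitz in standard Gaussians. For typical $r_j,c_i$, it therefore leaves the balls with exponentially small probability, and the balls have a negligible effect on (4) and on the first two moments of $\phi$. By Chebyshev's inequality, (4) holds up to $O_{\Pr}(N^{-1/2})$.

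To verify (R2), consider first the population function

$$a_\infty(P',Q)=\nu\min_{\nu\mathbb Ex^Tx\preceq P'}\mathbb E[r(x)+\langle h,x\rangle]+\bar\nu\max_{\bar\nu\mathbb Ey^Ty\preceq Q}\mathbb E[\langle f',y\rangle-c(y)],$$

where $f'\sim\mathcal N(0,P')$ and an empty minimum is $+\infty$. Let $\Lambda\succeq0$ solve $\Lambda\alpha P\alpha\Lambda=P'$. Put $L=\alpha\Lambda$ and $T=\mathrm{Tr}[\Lambda\alpha P\alpha]$, and realize $f'$ as $fL$.

A feasible $x$ lies in the range of $\Lambda$. Expanding $\mathbb E|(x-x_*L)(\Lambda^+)^{1/2}|^2\ge0$, where $\Lambda^+$ is the pseudoinverse, gives $\nu\mathbb E\langle x_*\alpha,x\rangle\le T$. Equality holds only if $x=x_*L$.

Since $-h-x_*\alpha\in\partial r(x_*)$, the first term of $a_\infty$ is at least
$$\nu\mathbb E[r(x_*)+\langle h,x_*\rangle]+\langle\alpha,P\rangle-T.$$
Choosing $y=y_*$ shows that the second term is at least
$$\bar\nu\mathbb E[\langle f,y_*\rangle-c(y_*)]+T-\langle\alpha,P\rangle.$$
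These bounds sum to $V_\infty$.

Equality requires that $-h-x_*\alpha\in\partial r(x_*L)$ and that $y_*$ be optimal for the field $fL$. The strategy $\mathbb E[y_*\mid c]$ is strictly feasible, because $\mathbb Ef^Ty_*$ is invertible. A Lagrange multiplier $\beta'\succeq0$ therefore exists, and (S1) holds. Rigidity gives $a_\infty(P',Q)>V_\infty$ whenever $P'\ne P$.

For such a $P'$, the strict inequality can be certified by a strictly feasible row strategy $y$ and a positive definite multiplier for the constraint on $x$. There is no duality gap, since the minimum is convex in $P'$ and, by weak compactness, lower semicontinuous.

Use this certificate row by row at size $N$. When $Y$ leaves its ball, replace it by its conditional mean. The law of large numbers bounds $a(\cdot,Q)-V$ below by a positive constant on a neighborhood of $P'$, with probability tending to one. Compactness gives the first half of (R2). The second half follows in the same way from (S2).

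Theorem 1 now applies conditionally, on events of probability arbitrarily close to one. The conditional variance tends to
$$\nu\mathbb E\,\mathrm{Var}(M_r\mid r)+\bar\nu\mathbb E\,\mathrm{Var}(M_c\mid c)-\mathrm{Tr}[PQ].$$
The conditional mean obeys the classical central limit theorem, with variance
$$\nu\mathrm{Var}\,\mathbb E[M_r\mid r]+\bar\nu\mathrm{Var}\,\mathbb E[M_c\mid c].$$
Adding the two gives (8). ∎

## D Applications

We verify (9). After shifting by $\Theta_0$, we have $r=0$ and $c(y)=\langle w,y\rangle$ on the unit ball.

Take $P,Q,\alpha,\beta$ to be the identity multiplied by
$$p=s^2-1,\qquad q=\bar\nu e/v^2,\qquad \nu/(sv),\qquad sv,$$
respectively. These numbers are positive because $0<e<\varkappa$.

Write $f-w=sg$. Then $x_*=-h\alpha^{-1}$, and $y_*$ is the projection of $g/v$ onto the unit ball. Substitution verifies (7), and gives
$$V_\infty=\bar\nu s\,\mathbb E(|g|-v)_+,\qquad M_c=s\,h_v(|g|),\qquad\nu\,\mathrm{Var}M_r=\tfrac12Kpq,\qquad pq=\frac{\bar\nu s^2e^2}{\varkappa v^2}.$$

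The solution is rigid. On the open set $|g|<v$, (S1) reads $fL-(f-w)\beta^{-1}\beta'=w$, so $L=I$. On $|g|>v$, the first inclusion in (S2) forces $y_*L=y_*$, so again $L=I$.

It remains to remove the balls. The range of $G$ is a uniformly random subspace of proportional codimension. Kashin's theorem (Szarek, 1978), with the usual lower bound on the least singular value, gives $\|Gx\|_1\ge c\sqrt N|x|$ for all $x$, with probability tending to one. The balls are therefore inactive for a large fixed $R$.

Hence $\mathcal E=N\Phi/m$ with probability tending to one, and (9) follows from (8). ∎
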